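\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\delay}{\mathrm{delay}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ada}{\texttt{Adaptive}}

\begin{document}
\title{The Sharp Additive Error of the Square-Root Law for Probing Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A monitor probes $c$ nodes per step and wants to minimize the mean time until a new item is discovered. If node $i$ generates items at rate $\pi_i$, the square-root law bounds this time from below by $\nu/(2c)+1/2$, where $\nu=(\sum_i\sqrt{\pi_i})^2/\sum_i\pi_i$ is the effective number of nodes. Known guarantees approach this bound in ratio, but leave a difference that grows with $\nu$.

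We show that for every fixed $c$ the difference tends to zero, with no assumption on the rates, and we determine its worst-case order. With one probe per step it is $\Theta(\nu^{-2/5})$ steps. With $c$ probes it is $\Theta(\nu^{-2/5}/c+\min\{1,c/\sqrt{\nu}\})$, with absolute constants.

The upper bound is attained by an efficient randomized schedule whose guarantee holds at every node simultaneously. The lower bound applies to all schedules and is proved by Fourier analysis. Finally, we give an adaptive algorithm that reaches the same delay on every binary sequence of arrivals, without knowing the rates or assuming that they are constant.
\end{abstract}

\section{Introduction}

We study how quickly events can be detected in a large system that is inspected a few nodes at a time. In the \emph{Schedule Optimization} problem of Mahmoody, Kornaropoulos and Upfal~\cite{MKU}, node $i$ generates items at rate $\pi_i$. A monitor probes $c$ nodes per step, and a probe reveals all items waiting at its node. The goal is to minimize the \emph{delay}, the mean time from the generation of an item to its discovery.

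If probes did not compete for the same steps, it would be best to visit each node at equal intervals, with frequency proportional to $\sqrt{\pi_i}$. This \emph{square-root law} gives the lower bound
\[
\frac{\nu}{2c}+\frac12,\qquad\text{where}\quad \nu=\frac{\left(\sum_i\sqrt{\pi_i}\right)^2}{\sum_i\pi_i}.
\]
But arithmetic progressions with unrelated periods collide. We ask how much delay these collisions must cost. The question arises in several areas.

\paragraph{Feed Polling and Failure Detection.}
An aggregator polls news sources, or a controller tests machines for silent failures. The delay is the time for which a story or a failure goes unnoticed~\cite{SCC,CHK,MKU}.

\paragraph{Broadcast Disks and Maintenance.}
A server repeats pages on $c$ channels, and clients wait for the pages they want. The delay is the mean response time. The same objective appears in the periodic maintenance of machines~\cite{AW85,AGH,BBNS}.

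\paragraph{Age of Information.}
A base station collects updates from many sources over reliable channels. The delay is the weighted average age of its information~\cite{Kadota}.

\subsection{Our Contribution}

We determine the worst-case error of the square-root law up to absolute constants, for all $\nu$ and $c$ (Theorem~\ref{thm:main}). With one probe per step, every instance has optimal delay
\[
\frac{\nu+1}{2}+O(\nu^{-2/5}),
\]
and the exponent $2/5$ cannot be improved. Thus the delay grows linearly with $\nu$, while the cost of all the collisions is a vanishing fraction of one step. To our knowledge, it was not known that this cost tends to zero.

We first prove the lower bound (Theorem~\ref{thm:lower}). It holds for every schedule, including those that are random or react to their observations.

Next we construct a matching schedule (Theorem~\ref{thm:upper}). Its guarantee holds for each node separately, so it also describes which \emph{vectors} of delays are achievable. The Kraft-type inequality $\sum_i 1/(2\omega_i-1)\le c$ is necessary for per-node delays $\omega_i$, and it is sufficient up to the same additive error. For fixed $c$ we also obtain an additive approximation scheme: delay within $\eps$ steps of optimal, in polynomial time. We have not optimized the constants, and they are large.

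Finally we consider arbitrary, unknown arrivals (Theorem~\ref{thm:adaptive}). An adaptive algorithm attains the same bound, with $\nu$ computed from the realized item counts, up to a total loss sublinear in the horizon.

\section{Related Work}

The \emph{Schedule Optimization} paper~\cite{MKU} proves the lower bound $\nu/(2c)$. It gives a deterministic $(3+(c-1)/c)$-approximation, a memoryless $(2+(c-1)/c)$-approximation, and an algorithm that learns the memoryless schedule. A related model, in which one test covers several elements, is studied in~\cite{CHK}.

In \emph{Data Broadcast}, the square-root bound and the optimality of cyclic schedules go back to Ammar and Wong~\cite{AW85,AW87}. Bar-Noy, Bhatia, Naor and Schieber~\cite{BBNS} obtain a $9/8$-approximation. Kenyon, Schabanel and Young~\cite{KSY} give a polynomial-time approximation scheme for a fixed number of channels. For \emph{perfectly periodic} schedules, the ratio to the square-root bound tends to one as the largest frequency tends to zero~\cite{BNP,BrNP}. All these guarantees are multiplicative. Deciding whether a cyclic schedule meets the bound exactly includes dense pinwheel packing, which is strongly NP-complete~\cite{KLS}; see also~\cite{KM}.

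\emph{Pinwheel Scheduling} controls the longest gap between visits. The strongest result we know in this direction is due to Fetik~\cite{Fetik}. For frequencies $p_i\le x$ that sum to one, it makes all gaps at most $(1+O(x\log^3(2/x)))/p_i$. For our problem with $c=1$, this gives additive error $O(\nu x\log^3(2/x))$. The largest frequency lies between $1/\nu$ and $1/\sqrt\nu$, so this guarantee ranges from $O(\log^3\nu)$ to $O(\sqrt\nu\log^3\nu)$. Frisch, Hann-Caruthers and Vahidi Ferdowsi~\cite{FHV} bound the ratio of the longest gap to the shortest.

Several of our tools come from these works. Serving nodes of nearly equal period in rotation is used in~\cite{KSY,BNP}, and merging periods that differ by powers of two is used in~\cite{MKU}. Kempe, Schulman and Tamuz~\cite{KST} give progressions independent random phases and match their points to time slots. Our lower bound is a quantitative relative of the Mirsky--Newman argument on exact covering systems~\cite{Erdos}, and it uses a standard Fej\'er kernel inequality~\cite{Mont}. The lower bound in~\cite{Fetik}, for a different objective, also counts visits in sliding windows against a large group with a common period and passes to Fourier series. The steps that produce the exponent $2/5$ are the repeated unbiased rounding of Lemmas~\ref{lem:round} and~\ref{lem:clocks} and the non-cancellation estimate of Lemma~\ref{lem:nocancel}.

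\emph{Learning to Crawl}~\cite{UBK,KBZ} concerns regret bounds under stationary stochastic changes. Our adaptive algorithm makes no stochastic assumption. It is an application of the method of Kalai and Vempala~\cite{KV}.

\section{Model and Problem Definition}

There are $n$ nodes and a \emph{generating vector} $\pi$ with positive entries. At each step $t\ge0$, node $i$ generates a Bernoulli or Poisson number of items with mean $\pi_i$, independently over nodes and steps. A probe at step $t$ discovers the items generated at its node up to step $t-1$. The \emph{waiting time} of an item is its discovery step minus its generation step.

\begin{definition}[Schedule]
A \emph{$c$-schedule} chooses a list of $c$ nodes, with repetitions allowed, at each step $t\ge1$. It may be random and may depend on earlier observations. It is \emph{cyclic} if it is a fixed periodic sequence. It is \emph{stationary} if it is independent of the items and extends to a random sequence on $\Z$ with a shift-invariant law.
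\end{definition}

Let $\tau_i(t)$ be the time from the last probe of $i$ before step $t$ to step $t$, with $\tau_i(t)=t$ if there was none. Undiscovered items have not influenced the schedule, so the expected number of them at node $i$ is $\pi_i\E[\tau_i(t)]$.

\begin{definition}[Cost and Delay]
For a schedule $\Sc$, let
\[
\cost(\Sc,\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^n\pi_i\E[\tau_i(t)],
\qquad
\delay(\Sc,\pi)=\frac{\cost(\Sc,\pi)}{\sum_i\pi_i}.
\]
Let $\opt(\pi,c)$ be the infimum of the delay over all $c$-schedules.
\end{definition}

The delay of node $i$ is $\omega_i=\limsup_T\frac1T\sum_{t\le T}\E[\tau_i(t)]$. Note that $\tau_i(t)$ counts the steps $0\le u<t$ whose items would still be waiting at $t$. Hence, if items at node $i$ have expected waiting time at most $w$ whenever they are generated, then $\omega_i\le w$.

\begin{definition}[Effective Number of Nodes]
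The \emph{square-root frequencies} are $p_i=\sqrt{\pi_i}/\sum_j\sqrt{\pi_j}$. The \emph{effective number of nodes} is $\nu=\nu(\pi)=1/\sum_ip_i^2$.
\end{definition}

Thus $1\le\nu\le n$, each $p_i$ is at most $\nu^{-1/2}$, and node $i$ generates a fraction $\nu p_i^2$ of the items. We use the following standard reduction (compare~\cite{AW87}).

\begin{lemma}\label{lem:cyclic}
The infimum $\opt(\pi,c)$ is unchanged if only cyclic schedules are allowed.
\end{lemma}
\begin{proof}
Let $\Sc$ have finite cost $\gamma$, and fix $\eps>0$. For large $T$, some realization of its first $T$ steps has $\sum_{t\le T}\sum_i\pi_i\tau_i(t)\le(\gamma+\eps)T$. In this realization no node goes unprobed for more than $O(\sqrt T)$ steps, with a constant depending on $\pi$, $\gamma$ and $\eps$. Append $n$ steps that probe every node, and repeat the result periodically. Each $\tau_i$ grows by at most $n$, and only until the first probe of $i$. During the appended steps it is $O(\sqrt T)$. So the cyclic schedule has cost at most $\gamma+\eps+O(T^{-1/2})$. \qed
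\end{proof}

\section{Results}

For $\nu\ge1$ and an integer $c\ge1$, define
\[
\eps_c(\nu)=\frac{1}{c\,\nu^{2/5}}+\min\left\{1,\frac{c}{\sqrt\nu}\right\}.
\]
This function is decreasing in $\nu$. From now on all implicit constants are absolute unless stated otherwise.

\begin{theorem}\label{thm:main}
For every $\pi$ and $c$,
\[
0\;\le\;\opt(\pi,c)-\frac{\nu(\pi)}{2c}-\frac12\;\le\;O\big(\eps_c(\nu(\pi))\big).
\]
For every $N\ge1$ and $c$, there is a $\pi$ with $\nu(\pi)\ge N$ for which the middle expression is $\Omega(\eps_c(N))$.
\end{theorem}

We call the middle expression the \emph{excess}. Section~\ref{sec:sqrt} expresses the excess in terms of the gaps between probes and shows that it is nonnegative. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the other two parts of the theorem. Section~\ref{sec:adaptive} treats unknown arrivals.

\subsection{On the Square-Root Bound}\label{sec:sqrt}

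Consider a cyclic $c$-schedule of period $T$ that probes every node. The \emph{gaps} of node $i$ are the numbers of steps between its consecutive probes around the cycle. A repetition within one step gives a gap of zero. The gaps of each node sum to $T$, and there are $cT$ gaps in all. Define
\[
X=\frac1T\sum_i\ \sum_{\text{gaps $g$ of $i$}}(cp_ig-1)^2 .
\]

\begin{lemma}\label{lem:identity}
The delay of this schedule is $\dfrac{\nu}{2c}+\dfrac12+\dfrac{\nu X}{2c^2}$.
\end{lemma}
\begin{proof}
A gap $g$ contributes $g(g+1)/2$ to $\sum_t\tau_i(t)$. So the delay is
\[
\frac1T\sum_i\nu p_i^2\sum_g\frac{g(g+1)}2=\frac12+\frac{\nu}{2c^2T}\sum_i\sum_g(cp_ig)^2 .
\]
Write $(cp_ig)^2=(cp_ig-1)^2+2cp_ig-1$. The double sum equals $TX+2cT-cT$. \qed
\end{proof}

\begin{corollary}\label{cor:kraft}
The excess is nonnegative. Moreover, a $c$-schedule that is independent of the items and has finite node delays satisfies $\sum_i1/(2\omega_i-1)\le c$.
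\end{corollary}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:cyclic} and~\ref{lem:identity}. Apply it to $\pi_i=(2\omega_i-1)^{-2}$, and let $S=\sum_i1/(2\omega_i-1)$. It gives $S/2=\sum_i\pi_i(\omega_i-1/2)\ge S^2/(2c)$. \qed
\end{proof}

\subsection{Lower Bound on the Optimal Delay}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $N\ge1$ and $c$, there is an instance with $\nu\ge N$ and excess $\Omega(\eps_c(N))$.
\end{theorem}

We specify instances by their frequencies $p$, taking $\pi_i=p_i^2$. The second term of $\eps_c$ arises because gaps are integers.

\begin{lemma}\label{lem:integer}
There is an instance with $\nu\ge N$ and excess $\Omega(\min\{1,c/\sqrt N\})$.
\end{lemma}
\begin{proof}
Let $y$ be the least element of $\{3/2,5/2,\dots\}$ with $y\ge\sqrt{2N}/c$. Put $p_1=1/(cy)$. Divide the remaining mass among so many nodes that their squared frequencies sum to at most $p_1^2$. Then $\nu\ge c^2y^2/2\ge N$.

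Every integer $g\ge0$ satisfies $(g-y)^2\ge g/(4y+2)$. Indeed, for $g\le y+1/2$ the left side is at least $1/4$, and for $g\ge y+1/2$ the ratio $(g-y)^2/g$ is increasing. Summing over the gaps of node~1 gives $X\ge1/(y^2(4y+2))$. By Lemmas~\ref{lem:cyclic} and~\ref{lem:identity}, the excess is at least $1/(16y+8)$. \qed
\end{proof}

For the first term we use the following instance. Let $a$ be a large even integer, and put
\[
L=a^5,\qquad \delta=4a^{-4},\qquad \Delta=\tfrac14a^{-7},\qquad K=a(2a^2+1).
\]
There are $K$ \emph{busy} nodes, with frequencies
\[
\frac1L\left(u+\frac12+\frac{v}{4a^2}\right),\qquad u,v\in\Z,\quad 4a\le u<5a,\quad |v|\le a^2 .
\]
Number them so that $p_1<\dots<p_K$. These frequencies lie in $[\delta,5\delta/4]$ and are at least $\Delta$ apart. Since $a$ is even, $L\sum_{j\le K}p_j$ is an integer, and it is $O(a^4)$. Add $m=L-L\sum_{j\le K}p_j$ \emph{quiet} nodes of frequency $1/L$. Then
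\begin{equation}\label{eq:nu}
1/\nu\le 25Ka^{-8}+1/L\le 76a^{-5}.
\end{equation}

The idea is as follows. If the quiet nodes are probed regularly, every window of $L$ steps contains nearly the same number of busy probes. But a regularly probed busy node makes this number oscillate at frequency $p_j$, and oscillations at different frequencies cannot cancel.

Until the proof of Theorem~\ref{thm:lower}, fix a cyclic $1$-schedule that probes every node, and extend it periodically to $\Z$. By repeating the cycle, assume that $a^4$ divides $T$. In Lemmas~\ref{lem:thin}--\ref{lem:nocancel}, the symbol $\pi$ denotes the circle constant.

For each busy node $j$, keep a maximal subset of its probes on the cycle whose gaps are all at least $1/(2p_j)$. Call the steps of its other probes \emph{idle}. Let $I$ be the total number of idle steps in one period. Let $X_j=\frac1T\sum_g(p_jg-1)^2$, summed over the gaps between the kept probes of $j$.

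\begin{lemma}\label{lem:thin}
We have $I\le8TX$ and $\sum_{j\le K}X_j\le18X$.
\end{lemma}
\begin{proof}
By maximality, a discarded probe of $j$ is at distance less than $1/(2p_j)$ from a kept one. So it is an endpoint of an original gap shorter than $1/(2p_j)$. Such a gap has two endpoints and contributes more than $1/4$ to $TX$. This gives the first bound.

Suppose a new gap $g'$ contains discarded probes. Each of them is within $1/(2p_j)$ of one of its ends, so it contains an original gap $g\ge g'-1/p_j$. Then $-1/2\le p_jg'-1\le p_jg$, and hence $(p_jg'-1)^2\le2(p_jg-1)^2+2$. At most $I$ new gaps are of this kind, so $\sum_jX_j\le2X+2I/T\le18X$. \qed
\end{proof}

For real $t$, let $F(t)$ be the number of kept busy probes in $(t-L,t]$. For a $T$-periodic function $f$, write
\[
\|f\|^2=\frac1T\int_0^T|f|^2,\qquad \hat f(\xi)=\frac1T\int_0^Tf(t)e(-\xi t)\,dt,
\]
where $e(y)=\exp(2\pi\mathrm{i}y)$. All sums over $\xi$ run over multiples of $1/T$.

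\begin{lemma}\label{lem:window}
We have $\|F-(L-m)\|^2\le18L^2X$.
\end{lemma}
\begin{proof}
Let $G(t)$ and $J(t)$ count the quiet probes and the idle steps in $(t-L,t]$. Then $F+G+J=L$. Since $0\le J\le L$ and $J$ has mean $LI/T$, we have $\|J\|^2\le8L^2X$.

For a quiet probe at step $x$, let $x'$ be the next probe of the same node. Then $G(t)$ counts the $x$ with $x\le t<x+L$, and exactly $m$ of the $x$ satisfy $x\le t<x'$. Therefore $G-m=H_--H_+$, where $H_+(t)$ counts the intervals $[x+L,x')$ containing $t$, and $H_-(t)$ counts the intervals $[x',x+L)$ containing $t$.

All endpoints are integers, and the endpoints $x+L$ are distinct. So the intervals counted by $H_+(t)$ have total length at least $1+2+\dots+H_+(t)$, and likewise for $H_-(t)$. Thus $(G(t)-m)^2\le H_+(t)^2+H_-(t)^2$ is at most twice the total length of the intervals containing $t$. Integrating gives
\[
\|G-m\|^2\le\frac2T\sum_x(x'-x-L)^2\le2L^2X .
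\]
The triangle inequality completes the proof, as $(\sqrt2+\sqrt8)^2=18$. \qed
\end{proof}

Let $\mu_j(\xi)=\frac1T\sum_xe(-\xi x)$, summed over the kept probes of busy node $j$ in one period. Put $\Theta=7\delta/4$, so that $\Theta T$ is an integer. The next lemma says that $\mu_j$ has substantial energy in $(0,\Theta)$, concentrated near $p_j$.

\begin{lemma}\label{lem:spectrum}
For each busy node $j$:
\begin{enumerate}
\item[(i)] $\rho_j^2:=\sum_{0<\xi<\Theta}(\xi-p_j)^2|\mu_j(\xi)|^2=O(\delta^3X_j)$;
\item[(ii)] if $X_j\le\delta/1000$, then $\sum_{0<\xi<\Theta}|\mu_j(\xi)|^2\ge\delta^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\ell=1/p_j$, and let $x'$ be the kept probe of $j$ that follows $x$. Define
\[
H=\sum_x\mathbf 1_{[x,x+\ell)}-1=\sum_x\pm\mathbf 1_{I_x},
\]
where $I_x$ is the interval between $x+\ell$ and $x'$. For $\xi>0$ we have $|\hat H(\xi)|=|\mu_j(\xi)|\,|\sin\pi\xi\ell|/(\pi\xi)$. Also $|\sin\pi y|\ge y|y-1|/2$ for $0\le y\le7/4$. Hence
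\begin{equation}\label{eq:mult}
|\xi-p_j|\,|\mu_j(\xi)|\le2\pi p_j^2\,|\hat H(\xi)|\qquad(0<\xi<\Theta).
\end{equation}

Let $\kappa$ be the uniform probability density on $[0,\ell/4]$. All gaps are at least $\ell/2$, so $I_x\subseteq[x,x'+\ell/2]$, and an interval of length $\ell/4$ meets at most three of the $I_x$. Therefore $(H*\kappa)^2\le3\sum_x(\mathbf 1_{I_x}*\kappa)^2$. By Young's inequality, $\int_{\mathbb R}(\mathbf 1_{I_x}*\kappa)^2\le4|I_x|^2/\ell$. It follows that
\[
\|H*\kappa\|^2\le\frac{12}{\ell T}\sum_x(x'-x-\ell)^2=12\ell X_j .
\]
For $0<\xi<\Theta$ we have $\xi\ell/4<1/2$, so convolution with $\kappa$ multiplies $|\hat H(\xi)|$ by at least $2/\pi$. Parseval's identity gives $\sum_{0<\xi<\Theta}|\hat H(\xi)|^2\le3\pi^2\ell X_j$. Together with \eqref{eq:mult}, this proves (i).

(ii) The number $\mu_j(0)$ is the density of kept probes, so it is at most $2p_j$. By the Cauchy--Schwarz inequality,
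\[
|p_j-\mu_j(0)|=\frac1T\Big|\sum_g(p_jg-1)\Big|\le\sqrt{\mu_j(0)X_j}\le\delta/20 .
\]
The Fej\'er kernel $\sum_{|\xi|<\Theta}(1-|\xi|/\Theta)e(\xi y)$ is nonnegative and equals $\Theta T$ at $y=0$. Expand the square below and retain only the diagonal terms:
\[
\mu_j(0)^2+2\sum_{0<\xi<\Theta}|\mu_j(\xi)|^2\ \ge\sum_{|\xi|<\Theta}\Big(1-\frac{|\xi|}\Theta\Big)|\mu_j(\xi)|^2\ \ge\ \Theta\,\mu_j(0).
\]
Since $0.95\delta\le\mu_j(0)\le1.3\delta$, we have $\mu_j(0)(\Theta-\mu_j(0))\ge\delta^2/2$. \qed
\end{proof}

\begin{lemma}\label{lem:nocancel}
There is an absolute $\eta>0$ such that, for all large $a$, every cyclic $1$-schedule that probes every node of this instance has $X\ge\eta a^{-7}$.
\end{lemma}
\begin{proof}
Suppose $X<\eta a^{-7}$, where $\eta\le1$ will be chosen small. For large $a$, Lemma~\ref{lem:thin} gives $X_j\le\delta/1000$ for every $j$.

The bands $B_k=[p_k-\Delta/2,\,p_k+\Delta/2)$, for $k\le K$, are disjoint and lie in $(0,\Theta)$. Write $|f|_k=(\sum_{\xi\in B_k}|f(\xi)|^2)^{1/2}$. Outside $B_j$ we have $|\xi-p_j|\ge\Delta/2$. So Lemma~\ref{lem:spectrum} gives
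\[
|\mu_j|_j\ge\delta/2-2\rho_j/\Delta .
\]
On $B_k$ we have $|\xi-p_j|\ge|k-j|\Delta/2$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\ne j}|\mu_j|_k\le\frac2\Delta\sum_{k\ne j}\frac{|(\xi-p_j)\mu_j|_k}{|k-j|}\le\frac{4\rho_j}\Delta .
\]
Let $\mu=\sum_j\mu_j$. Apply the triangle inequality in each band and sum:
\[
\sum_k|\mu|_k\ \ge\ \frac{K\delta}2-\frac6\Delta\sum_j\rho_j
\ \ge\ K\delta\left(\frac12-O\Big(\sqrt{\delta X/(K\Delta^2)}\Big)\right).
\]
The last step uses Lemma~\ref{lem:spectrum}(i), the Cauchy--Schwarz inequality and Lemma~\ref{lem:thin}. Now $\delta/(K\Delta^2)\le32a^7$. So for small $\eta$ we get $\sum_k|\mu|_k\ge K\delta/4$, and hence $\sum_k|\mu|_k^2\ge K\delta^2/16$.

For $\xi\in B_k$, the fractional part of $\xi L$ is within $1/4+1/(8a^2)\le1/3$ of $1/2$. Therefore
\[
|\hat F(\xi)|=|\mu(\xi)|\,\frac{|\sin\pi\xi L|}{\pi\xi}\ge\frac{|\mu(\xi)|}{4\pi\delta}.
\]
Parseval's identity and Lemma~\ref{lem:window} now give $18L^2X\ge K/(256\pi^2)$. Since $K/L^2\ge2a^{-7}$, this is a contradiction when $\eta$ is small. \qed
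\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
If $N$ is bounded or $c\ge N^{1/20}$, then $\eps_c(N)=O(\min\{1,c/\sqrt N\})$, and Lemma~\ref{lem:integer} suffices.

Otherwise $\eps_c(N)\le2N^{-2/5}/c$. Use the instance above with the least even $a$ satisfying $a^5\ge76N$. By \eqref{eq:nu}, $\nu\ge N$. Take any cyclic $c$-schedule of finite delay, and write out its probes one at a time. This gives a cyclic $1$-schedule of period $cT$, in which a gap $g$ becomes a gap $g'$ with $|g'-cg|<c$. Its value $X'$ satisfies
\[
\eta a^{-7}\le X'\le\frac{2X}c+2c^2\max_ip_i^2=\frac{2X}c+O(a^{-15/2}),
\]
since $c^2=O(a^{1/2})$ and $p_i\le5a^{-4}$. So $X=\Omega(ca^{-7})$. By Lemmas~\ref{lem:cyclic} and~\ref{lem:identity}, the excess is $\Omega(Na^{-7}/c)=\Omega(N^{-2/5}/c)$. \qed

\subsection{A Schedule with Optimal Additive Error}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $p$ be a probability vector with positive entries, and let $\nu=1/\sum_ip_i^2$. For every $c$ there is a stationary $c$-schedule $\Rc^c(p)$ in which an item generated at any node $i$ and any step has expected waiting time at most
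\[
\frac1{2cp_i}+\frac12+C_0\,\eps_c(\nu).
\]
\end{theorem}

The construction has two stages. First we adjust the periods so that the nodes share only $M$ arithmetic progressions in real time. Then we move the points of these progressions to distinct integers. For $c=1$, the first stage costs about $\nu^{1/2}M^{-3/2}$ steps of delay and the second about $M/\nu$. The two balance at $M=\nu^{3/5}$.

A \emph{stream} is an arithmetic progression of real times, called \emph{ticks}. Its \emph{frequency} is the reciprocal of its period. Initially each node has its own stream, with its phase not yet chosen. We may \emph{merge} $r$ streams of the same period $q$ into one stream of period $q/r$, which hands its ticks to them in rotation. Merging preserves the total frequency and the period of every node. The streams that remain at the end are called \emph{clocks}.

To \emph{round} a period $q$ to a grid, we replace it by one of its two neighbours $y\le q\le y'$ in the grid, at random, so that its expectation is $q$. If $y\ge\lambda$, the expected increase in frequency is
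\begin{equation}\label{eq:round}
0\le\frac{(q-y)(y'-q)}{yy'q}\le\frac{(y'-y)^2}{4\lambda^3}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $k,g$ be positive integers, and suppose at most $16kg^2$ nodes have periods in $[\lambda,2\lambda]$. Their periods can be rounded independently to a grid in $[\lambda,2\lambda]$ so that:
\begin{enumerate}
\item[(i)] their total frequency increases by at most $16/(\lambda k)$ in expectation;
\item[(ii)] all but at most $4kg^2$ of them can be merged into at most $k$ clocks.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le s<k$, put $\beta_s=\frac\lambda g\big(1+\frac s{kg}\big)$. The grid consists of the numbers $m\beta_s$, for integers $g\le m\le2g$, that lie in $[\lambda,2\lambda]$. It contains each point $m\lambda/g$. For fixed $m<2g$, the numbers $m\beta_s$ start at $m\lambda/g$ and advance in steps of $m\lambda/(kg^2)\le2\lambda/(kg)$. Together, $k$ such steps cover at least $\lambda/g$. So consecutive grid points are at most $2\lambda/(kg)$ apart. By \eqref{eq:round}, each node adds at most $1/(\lambda k^2g^2)$ to the expected frequency. This proves (i).

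Fix one representation $m\beta_s$ for each grid point. Merge the nodes at this point $m$ at a time, into streams of period $\beta_s$. Then merge all streams of period $\beta_s$ into one clock. There are at most $k(g+1)\le2kg$ grid points, and fewer than $2g$ nodes remain at each. \qed
\end{proof}

\begin{lemma}\label{lem:clocks}
A randomized procedure merges the nodes, together with some dummy streams, into $M=O(\nu^{3/5})$ clocks of total frequency one. Each clock is marked \emph{fast} or \emph{slow}. The resulting period $\ell_i$ of node $i$ satisfies
\[
\E[\ell_i]\le 1/p_i+\nu^{-2/5}.
\]
In every outcome, $\ell_i\ge1/(8p_i)$, the fast clocks have total frequency at most $1/2$, and each node on a slow clock has $\ell_i\ge\nu/256$.
\end{lemma}
\begin{proof}
Start from the periods $q_i^0=1/p_i+\nu^{-2/5}$. Since $1/p_i\le q_i^0\le2/p_i$,
\begin{equation}\label{eq:slack}
\frac12\le\sum_i\frac1{q_i^0}=1-\sum_i\frac{\nu^{-2/5}p_i}{q_i^0}\le1-\frac{\nu^{-7/5}}2 .
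\end{equation}
Node $i$ belongs to \emph{class} $\lambda$ if $\lambda$ is a power of two and $\lambda\le q_i^0<2\lambda$. Its period will stay in $[\lambda,2\lambda]$ throughout the rounding. Since $\sum_i(q_i^0)^{-2}\le1/\nu$, at most $y^2/\nu$ nodes have $q_i^0\le y$. Let $\lambda_0$ be the least power of two that is at least $\nu^{4/5}$, and let $G$ be the least power of two that is at least $4\nu$.

\medskip\noindent\emph{Classes $\lambda<\lambda_0$.} These contain at most $4\nu^{3/5}$ nodes. Each node becomes its own clock.

\medskip\noindent\emph{Classes $\lambda=2^h\lambda_0<G^4$, with $h\ge0$.} Put $k=\lceil1280\cdot2^{-h/2}\nu^{3/5}\rceil$. Apply Lemma~\ref{lem:round} to the unmerged nodes of the class, successively with $g=4^h,4^h/2,\dots,1$. The first application is valid because the class has at most $16\cdot4^h\nu^{3/5}\le16k(4^h)^2$ nodes. Each later one is valid because $4k(2g)^2=16kg^2$. At the end at most $4k$ nodes remain, and each becomes its own clock.

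The class uses at most $(2h+5)k$ clocks. There are $O(\log2\nu)$ such classes, so together they use $O(\nu^{3/5})$ clocks. The bounds of Lemma~\ref{lem:round}(i), over all these applications, sum to at most
\[
\frac{\nu^{-7/5}}{80}\sum_{h\ge0}(2h+1)2^{-h/2}\le\frac{\nu^{-7/5}}4 .
\]

\noindent\emph{Classes $\lambda\ge G^4$.} Round these periods independently to the grid $\{m2^b: m,b\in\Z,\ G\le m<2G\}$. Its spacing in $[\lambda,2\lambda]$ is $\lambda/G$. By \eqref{eq:round}, the expected total frequency increases by at most $1/(2G^2)$. Every rounded period has $2^b\ge G^3$.

Fix $m$. Working downwards from the largest $b$, merge the streams of period $m2^b>mG^3$ in pairs, adding one dummy stream whenever their number is odd. All streams now have period $mG^3$. Add at most $m-1$ more dummies, and merge the streams $m$ at a time. The dummies for this $m$ have total frequency less than $1/G^3$.

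Finally merge the resulting streams of period $G^3$, over all $m$, into one clock. The dummies have total frequency at most $1/G^2$. So these classes add at most $3/(2G^2)\le\nu^{-7/5}/4$ in all.

\medskip\noindent\emph{Normalization.} Let $q_i$ be the rounded period of node $i$, and let $\sigma$ be the total frequency, including dummies. Multiply all periods by $\sigma$. The total frequency becomes one, and $\ell_i=\sigma q_i$.

To bound $\E[\ell_i]$, consider one rounding operation, conditioned on the past. It changes the periods $q_j$ to independent $q_j'$ with $\E[q_j']=q_j$. Let $\zeta$ be the deterministic bound given above on its expected increase in frequency. Then
\[
\E\Big[q_i'\sum_j\frac1{q_j'}\Big]=1+q_i\sum_{j\ne i}\E\Big[\frac1{q_j'}\Big]\le q_i\sum_j\frac1{q_j}+q_i\zeta .
\]
At every stage the unconditional mean of $q_i$ is $q_i^0$. Sum over the operations, add the dummies, and use \eqref{eq:slack}:
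\[
\E[\ell_i]\le q_i^0\Big(\sum_j\frac1{q_j^0}+\frac{\nu^{-7/5}}2\Big)\le q_i^0 .
\]

Rounding changes each period by a factor of at most two. So $\sigma\ge1/4$ and $\ell_i\ge q_i^0/8\ge1/(8p_i)$. Mark a clock fast if its nodes belong to a class $\lambda\le\nu/32$, and slow otherwise. This is well defined, because only the last clock mixes classes, and it is slow. Nodes on fast clocks have $p_i>16/\nu$, so their $p_i$ sum to at most $\frac\nu{16}\sum_ip_i^2=\frac1{16}$. The fast clocks carry no dummies, so their total frequency is at most $1/2$. Nodes on slow clocks have $\ell_i\ge q_i^0/8\ge\nu/256$. \qed
\end{proof}

Let the clocks have frequencies $f_1,\dots,f_M$. Choose independent uniform phases $\theta_j\in[0,1)$, and let clock $j$ tick at the real times $x$ with $f_jx+\theta_j\in\Z$. Almost surely no two ticks coincide. We now assign the ticks to integers, called \emph{slots}, giving priority to the fast clocks.

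\begin{lemma}\label{lem:slots}
There is a bijection from ticks to slots that commutes with integer shifts of time and preserves the order of the ticks of each clock. The displacement $d$ of a tick, its slot minus its time, always satisfies $|d|=O(M)$. Conditioned on the phase of the tick's own clock, $\E[d^2]=O(1)$ if that clock is fast, and $\E[d^2]=O(M)$ if it is slow.
\end{lemma}
\begin{proof}
Let $\phi\le1/2$ be the total frequency of the fast clocks. Define
\[
N_F(t)=\sum_{j\text{ fast}}\lfloor f_jt+\theta_j\rfloor,\qquad N_S(t)=\sum_{j\text{ slow}}\lfloor f_jt+\theta_j\rfloor .
\]
Give a fast tick at time $x$ the number $N_F(x)$, and a slow tick the number $N_S(x)$.

In a fixed interval of length $m$, the number $Y_j$ of ticks of clock $j$ is $\lfloor f_jm\rfloor$ plus a Bernoulli variable, and its mean is $f_jm$. So $\E[2^{Y_j}]\le\exp(f_jm)$. By independence and Markov's inequality,
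\begin{equation}\label{eq:tail}
\Pr[\text{the interval contains at least $m$ fast ticks}]\le\alpha^m,\qquad\alpha=\tfrac12\exp(\tfrac12)<1 .
\end{equation}
This event is impossible when $m>2M$.

\medskip\noindent\emph{Fast ticks.} Serve these in order of arrival. That is, fast tick number $k$, at time $x_k$, receives the slot
\[
s_k=\max_{m\ge0}\big(\lceil x_{k-m}\rceil+m\big).
\]
The maximum is finite because $\phi<1$, and the $s_k$ are strictly increasing. We have $d=s_k-x_k\ge0$. If $d>y+1$ with $y\ge0$, then for some integer $m>y$ the open interval $(x_k-m,x_k)$ contains at least $m$ fast ticks. The tick's own clock $j$ contributes at most $f_jm$ of them. So \eqref{eq:tail} still holds when we condition on $\theta_j$. Summing over $m$ gives an exponential tail for $d$, and also $d=O(M)$.

For an integer $t$, let $U(t)$ be the largest $k$ with $s_k\le t$, and let $W(t)=N_F(t)-U(t)\ge0$ be the length of the queue. If there are no fast clocks, put $U=W=0$. Suppose $W(t)\ge1$, and let $k=N_F(t)$. Then $s_k\ge t+W(t)$. So, for some $m\ge W(t)$, the interval $(t-m,t]$ contains the ticks $x_{k-m},\dots,x_k$. By \eqref{eq:tail},
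\begin{equation}\label{eq:queue}
\Pr[W(t)\ge y]=O(\alpha^y),\qquad W(t)\le2M .
\end{equation}

\noindent\emph{Slow ticks.} The function
\[
R(t)=t-U(t)+\Big\lfloor\sum_j\theta_j-M/2\Big\rfloor
\]
increases by one at each slot unused by the fast ticks, and is constant at the other slots. Give slow tick number $k$ the unused slot $t$ with $R(t)=k$. This completes the bijection.

Suppose the origin of time is moved to an integer $u$. Then $U$ drops by $N_F(u)$, and $\sum_j\theta_j$ grows by $u-N_F(u)-N_S(u)$. So $R$ and $N_S$ both drop by $N_S(u)$, and the assignment is unchanged.

Fix a slow tick at time $x$, and condition on the phase of its clock. Its slot is at most $t$ if and only if $R(t)\ge N_S(x)$. Writing $\{\cdot\}$ for the fractional part, we have
\[
R(t)-N_S(x)=(1-\phi)(t-x)+Y(t)+W(t)-\Big\{\sum_j\theta_j-M/2\Big\},
\]
where
\[
Y(t)=\sum_{j\text{ fast}}\big(\{f_jt+\theta_j\}-\tfrac12\big)+\sum_{j\text{ slow}}\big(\{f_jx+\theta_j\}-\tfrac12\big).
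\]
If $d>y\ge1$, take $t=\lfloor x+y\rfloor$. If $d<-y$, take $t=\lfloor x-y\rfloor$. In either case $1-\phi\ge1/2$ implies
\[
|Y(t)|+W(t)\ge(y-3)/2 .
\]
Apart from the term of the tick's own clock, the terms of $Y(t)$ are independent and uniform on $[-1/2,1/2)$. Hoeffding's inequality and \eqref{eq:queue} give $\Pr[|d|>y]=O(\exp(-\Omega(y^2/M))+\exp(-\Omega(y)))$. Hence $\E[d^2]=O(M)$. Finally, $|Y(t)|\le M/2$ and $W(t)\le2M$ give $|d|=O(M)$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Apply Lemmas~\ref{lem:clocks} and~\ref{lem:slots}, and start the rotation of each merge at an independent uniform position. At step $t$, probe the nodes whose ticks occupy the slots $c(t-1)+1,\dots,ct$. For a dummy tick, probe node~1. Such extra probes can only shorten waiting times, and we ignore them.

A shift of time preserves the uniform law of the phases. It also preserves the uniform law of the rotations, since passing one tick permutes their joint states. So the schedule is stationary, even when conditioned on the outcome of Lemma~\ref{lem:clocks}.

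Condition on that outcome and fix a node $i$. Let $\ell=\ell_i$, and let $V$ be the bound on $\E[d^2]$ for its clock. By stationarity, the expected waiting time $w_c$ of an item at $i$ does not depend on when it is generated. We compute it as a long-run average.

The ticks of $i$ have times $x_k=x_0+k\ell$ and displacements $d_k$. They produce probes at the steps $x_k/c+y_k$, where $y_k-d_k/c\in[0,1)$. The gaps are $g_k=\ell/c+y_{k+1}-y_k$, and
\[
\frac{g_k(g_k+1)}2=\frac{\ell}{2c}\Big(\frac\ell c+1\Big)+\Big(\frac\ell c+\frac12\Big)(y_{k+1}-y_k)+\frac{(y_{k+1}-y_k)^2}2 .
\]
The left side is the total waiting time when one item is generated at each step of the gap. There are $c/\ell$ gaps per step in the long run. The $y_k$ are bounded, so the middle term telescopes, and it and the boundary effects vanish in the average. Since $\E[(y_{k+1}-y_k)^2]\le8V/c^2+2$, we obtain
\[
w_c\le\frac\ell{2c}+\frac12+\frac{4V}{c\ell}+\frac c\ell .
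\]
When $c=1$ we have $y_k=d_k$, and the same calculation gives $w_1\le(\ell+1)/2+2V/\ell$. A wait of $s$ slots from the end of a step lasts $\lceil s/c\rceil$ steps, so also $w_c\le(w_1+c-1)/c$. Together these bounds give
\[
w_c\le\frac\ell{2c}+\frac12+\frac{4V}{c\ell}+\min\Big\{\frac c\ell,\frac12\Big\}.
\]
For every node, $1/\ell\le8p_i\le8\nu^{-1/2}$. On a fast clock, $V/\ell=O(\nu^{-1/2})$. On a slow clock, $V/\ell=O(M/\nu)=O(\nu^{-2/5})$. Now average over the outcome of Lemma~\ref{lem:clocks}, using $\E[\ell_i]\le1/p_i+\nu^{-2/5}$. \qed

\medskip
The construction takes a number of arithmetic operations polynomial in $n$ and $\log(1/\min_ip_i)$. Each slot can then be filled by inspecting the $O(M)$ ticks nearest to it.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Apply Theorem~\ref{thm:upper} to the square-root frequencies, and average over the nodes with weights $\nu p_i^2$. The delay is at most $\nu/(2c)+1/2+C_0\eps_c(\nu)$. Corollary~\ref{cor:kraft} and Theorem~\ref{thm:lower} give the remaining claims. \qed

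\medskip
By Lemma~\ref{lem:cyclic}, deterministic cyclic schedules also achieve excess $O(\eps_c(\nu))$, although we do not bound their period. Theorem~\ref{thm:upper} also gives a converse to Corollary~\ref{cor:kraft}.

\begin{corollary}
Suppose that targets $\omega_i^*>1/2$ satisfy $\sum_i1/(2\omega_i^*-1)=c$, and let $\nu=c^2/\sum_i(2\omega_i^*-1)^{-2}$. Then one schedule achieves $\omega_i\le\omega_i^*+C_0\eps_c(\nu)$ for all $i$. The order of the error is optimal in the worst case.
\end{corollary}
\begin{proof}
Take $p_i=1/(c(2\omega_i^*-1))$. A smaller order of error would, after averaging over the nodes, contradict Theorem~\ref{thm:lower}. \qed
\end{proof}

\begin{corollary}
For fixed $c$ and $\eps>0$, a randomized schedule with delay at most $\opt(\pi,c)+\eps$ can be constructed in polynomial time.
\end{corollary}
\begin{proof}
If $C_0\eps_c(\nu)\le\eps$, use $\Rc^c(p)$. Otherwise $\nu$, and hence $\opt(\pi,c)$, is bounded in terms of $c$ and $\eps$. For a fixed number of channels and any fixed $\eps'>0$, the algorithm of~\cite[Theorem~1]{KSY}, with zero broadcast costs, finds in polynomial time a schedule whose mean response time is within a factor $1+\eps'$ of optimal. Response time and delay agree up to a fixed additive constant, so a small enough $\eps'$ suffices. \qed
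\end{proof}

\subsection{On an Adaptive Algorithm for Arbitrary Arrivals}\label{sec:adaptive}

We now drop the stochastic model. At each of the steps $1,\dots,T$, each node generates zero or one item. The whole sequence is fixed in advance but is otherwise arbitrary. The algorithm knows only $n$, $c$ and $T$, and a probe tells it only how many items were found.

Let $N_i$ be the number of items generated at node $i$. Let $N=\sum_iN_i>0$ and $\nu_T=(\sum_i\sqrt{N_i})^2/N$. By Corollary~\ref{cor:kraft} and the Cauchy--Schwarz inequality, every stationary schedule has expected total waiting time at least $N(\nu_T/(2c)+1/2)$. This holds even if the schedule is chosen with knowledge of the $N_i$.

\begin{theorem}\label{thm:adaptive}
On every such sequence, the algorithm \ada{} below has expected total waiting time at most
\[
N\Big(\frac{\nu_T}{2c}+\frac12+2C_0\,\eps_c(\nu_T)\Big)+O\big(n^3T^{5/6}\log 2T\big).
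\]
\end{theorem}

If $T\le(2n)^6$, the algorithm uses round robin, whose total waiting time is at most $n^2T\le2n^3T^{5/6}$. Otherwise put $\gamma=T^{-1/6}$, $B=\lceil T^{1/3}\rceil$ and $E=\lceil T/B\rceil+1$. Let $\mathcal D$ be the set of vectors
\[
z(p,r)=\Big(\frac1{2cp_i}+\frac12+C_0\,\eps_c(r)\Big)_{i\le n},
\]
where $1\le r\le n$ is a power of two and $p$ is a probability vector with $\min_ip_i\ge\gamma$ and $\sum_ip_i^2\le1/r$. All entries of these vectors are at most some $Z=O(1/\gamma)$.

\medskip\noindent\textbf{Algorithm \ada.} For each epoch $j=1,\dots,E$:
\begin{enumerate}
\item Draw $b$ uniformly from $[0,2B\sqrt{nE}]^n$. Choose $z(p,r)\in\mathcal D$ minimizing $z\cdot(b+s_1+\dots+s_{j-1})$.
\item Run a fresh copy of $\Rc^c(p)$ for $B$ steps.
\item Perform a \emph{sweep} of $n$ steps, whose $i$th step probes only node $i$.
\item Let $s_j(i)$ be the number of items found at node $i$ during this epoch.
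\end{enumerate}

Step~1 consists of one convex program for each value of $r$. It is the Follow the Perturbed Leader rule, for which we use the following result.

\begin{lemma}[{\cite[Theorem~1.1(a)]{KV}}]\label{lem:kv}
Let $s_1,\dots,s_E$ be fixed vectors. Suppose that $\|z-z'\|_1\le D$, $|z\cdot s_j|\le R$ and $\|s_j\|_1\le A$ for all $z,z'\in\mathcal D$ and all $j$. Let $0<\eta\le1$, and let $z_j\in\mathcal D$ minimize $z\cdot(b+s_1+\dots+s_{j-1})$, with $b$ uniform on $[0,1/\eta]^n$. Then
\[
\E\Big[\sum_jz_j\cdot s_j\Big]\le\min_{z\in\mathcal D}\ z\cdot\sum_js_j+\eta RAE+D/\eta .
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:adaptive}.}
The sweeps occur at fixed times, so the vectors $s_j$ depend only on the arrival sequence. They satisfy $s_j(i)\le B+n\le2B$ and $\sum_js_j(i)=N_i$.

Condition on the vector $z$ chosen in epoch $j$. Consider an item generated at node $i$ in step $u\le B$ of this epoch, and let $w$ be its waiting time if $\Rc^c(p)$ were never interrupted. By Theorem~\ref{thm:upper}, $\E[w]\le z_i$. Its actual waiting time is at most $w+n\mathbf 1[w>B-u]$. By Markov's inequality, this has expectation at most $z_i+nZ/(B-u+1)$.

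At most $n$ further items counted in $s_j(i)$ are generated during sweeps, and each waits at most $z_i+2n$ in expectation. Summing over $u$ and $i$, the items found in epoch $j$ have expected total waiting time at most $z\cdot s_j+O(n^2\gamma^{-1}\log T)$. Over all epochs these error terms sum to $O(n^2T^{5/6}\log T)$.

Apply Lemma~\ref{lem:kv} with $D=nZ$, $A=2nB$, $R=2nBZ$ and $\eta=1/(2B\sqrt{nE})$. Its error term is $O(n^{3/2}ZB\sqrt E)=O(n^{3/2}T^{5/6})$.

It remains to exhibit a good vector in $\mathcal D$. Let $\bar p_i=\sqrt{N_i}/\sum_l\sqrt{N_l}$ and $p_i=(1-n\gamma)\bar p_i+\gamma$. Let $r$ be the largest power of two not exceeding $\nu_T$. Mixing with the uniform vector does not increase the Euclidean norm, so $\sum_ip_i^2\le1/\nu_T\le1/r$. Also $\eps_c(r)\le2\eps_c(\nu_T)$. Since $n\gamma\le1/2$,
\[
\sum_iN_i\,z(p,r)_i\le(1+2n\gamma)\frac{N\nu_T}{2c}+\frac N2+2C_0N\eps_c(\nu_T).
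\]
Finally, $n\gamma N\nu_T\le n^3T^{5/6}$, because $N\le nT$ and $\nu_T\le n$. \qed

\end{document}
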